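\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{fact*}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Short Proof of the Generalization Bound\\ for Multimodal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner trained on two modalities may have to predict from only one. Lu (2023) showed that it can still compete with the best predictor that sees both, paying separately for the Gaussian averages of the predictor class and of the class connecting the modalities. We give a short, self-contained proof of this theorem, with slightly better constants. The argument replaces the sample points by Gaussian terms one at a time and applies the Azuma--Hoeffding inequality to the resulting martingale. It needs no ghost sample, no Rademacher complexity and no Gaussian comparison theorem. The same lemma also removes the case analysis from Lu's separation between multimodal and unimodal learning.
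\end{abstract}

\section{Introduction}

Whether knowledge acquired through one sense can be used by another is an old question. Molyneux asked Locke to imagine a man born blind, who has learned to tell a cube from a sphere by touch and is then given sight. He wished to know
\begin{quote}
\emph{``whether by his sight, before he touched them, he could now distinguish and tell which is the globe, which the cube?'' -- An Essay Concerning Human Understanding}
\end{quote}
Both thought not, since the man has had no chance to learn how the two senses correspond.

The theory of multimodal learning in \cite{lu} concerns a learner who has had that chance. It learns a connection $\hat g$ from one modality to the other on unlabeled data, learns a predictor $\hat f$ from both modalities on labeled data, and predicts $\hat f(x,\hat g(x))$ when only $x$ is available. The main theorem of \cite{lu} bounds the excess risk by the Gaussian averages of the two hypothesis classes, each evaluated on the observed data.

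The original proof imports a uniform deviation bound and a Gaussian contraction inequality. Behind these stand symmetrization, concentration of Rademacher averages, a comparison of Rademacher and Gaussian averages, and Slepian's inequality. We replace all of them by one observation:
\begin{quote}
When a single sample point is exchanged for a Gaussian term, a quantity with bounded dependence on that point fits between the old supremum and the new one.
\end{quote}
Summing over the sample gives a deviation inequality directly in terms of the hypothesis class. The main theorem is this inequality applied once to each of the two samples.

Section \ref{sec:setting} fixes notation and shows the idea on a sample of size one. Section \ref{sec:mtl} states the main theorem and the lemma behind it, and compares our proof with earlier ones. Section \ref{sec:het} treats the separation from unimodal learning, and Section \ref{sec:lim} discusses limitations. Appendices \ref{app:lemma} and \ref{app:main} contain the entire proof of the main theorem.

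\subsection{Related Works}

\textbf{Theoretical Multimodal Learning}: Huang et al.\ \cite{huang} studied the benefit of additional modalities through the quality of a learned representation. The model considered here and both theorems are due to Lu \cite{lu}. Subsequent work in this model \cite{lu2,karchmer} concerns computational separations. We know of no later proof of the generalization bound.

\textbf{Uniform Deviation Bounds}: the standard route through Rademacher and Gaussian averages is developed in \cite{bm}. The forms used in \cite{lu} come from multitask learning \cite{az,maurer06,mpr}. Two familiar devices from this literature appear below: subtracting the loss of a fixed comparator, and concentrating the deviation and its data-dependent penalty together (see e.g.\ \cite{bbl}).

\textbf{Contraction by Replacement}: the closest work in method is Maurer's vector contraction inequality \cite{maurer16}, which extends an argument of Meir and Zhang \cite{mz}. On a fixed sample, Maurer exchanges Rademacher signs for Gaussian vectors one at a time, and so avoids Slepian's inequality. The replacement scheme and the two-hypothesis estimate leading to \eqref{eq:right} are taken from there. Maurer and Pontil \cite{mp} use a related argument, with a ghost sample, to bound expected deviations of nonlinear statistics. What we add is to run the replacement on the random sample itself, so that it also does the work of symmetrization and yields concentration.

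\section{Setting}\label{sec:setting}

An observation $(x,y,z)$ consists of two modalities $x\in\cX\subset\R^q$, $y\in\cY\subset\R^k$ and a label $z\in\R$. The sets $\cX,\cY$ lie in the Euclidean unit balls. We are given a class $\cG$ of connections $g:\cX\to\cY$, a class $\cF$ of predictors $f:\R^{q+k}\to\R$, and a loss $\ell$. As in \cite{lu}, the minima below are taken to be attained, and suprema and minimizers to be measurable.

\begin{definition}[Gaussian average]
For a non-empty $A\subset\R^d$, let $G(A)=\E\sup_{v\in A}\langle\sigma,v\rangle$, where $\sigma$ is a standard Gaussian vector. For a function class $\cH$ and points $X=(x_1,\dots,x_N)$, let $\cH(X)=\{(h(x_1),\dots,h(x_N)):h\in\cH\}$, with vector values concatenated.
\end{definition}

\begin{assumption}\label{as}
The members of $\cF$ are $L$-Lipschitz. For each $z$, the map $\ell(\cdot,z)$ is $1$-Lipschitz with values in $[0,1]$.
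\end{assumption}

Apart from symmetry, all we need about Gaussian vectors is their first absolute moment,
\begin{equation}\label{eq:gauss}
\sqrt{2\pi}\,\E|\langle\sigma,v\rangle|=2\|v\|.
\end{equation}
Restricting the supremum in $G(A)$ to two points, it gives $\sqrt{2\pi}\,G(A)\ge\operatorname{diam}A$. In particular Gaussian averages are non-negative, and infinite for unbounded sets.

\subsection{A One-Point Example}\label{sec:example}

Take a single random pair $(x,y)$. Let $\phi(g)=\|g(x)-y\|$, and consider the oscillation $R=\sup_g\phi(g)-\inf_g\phi(g)$. Then
\[
\E\sup_g\,[\E\phi(g)-\phi(g)]\le\E R,\qquad
R\le\operatorname{diam}\cG(x)\le\sqrt{2\pi}\,G(\cG(x)),\qquad
0\le R\le2.
\]
The first two inequalities lead from the estimation error to the Gaussian average. The third is what makes concentration possible, because the Gaussian average itself may fluctuate widely. For instance, let $\cG$ consist of all maps into the unit ball that vanish at $x_0$. Then $G(\cG(x))$ is $0$ at $x_0$ and of order $\sqrt k$ elsewhere.

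Our proof repeats these three inequalities at each sample point, carrying the other points along as an offset.

\section{The Semi-supervised Multitask Bound}\label{sec:mtl}

There are $T$ tasks with distributions $\mu_1,\dots,\mu_T$. The labeled sample $S$ contains $n$ observations $(x_{ti},y_{ti},z_{ti})$ from each task, and the unlabeled sample $S'$ contains $m$ pairs $(x'_{ti},y'_{ti})$ from each task. All draws are independent.

For a function $\psi$ of the task and the observation, write $P\psi=\frac1T\sum_t\E_{\mu_t}\psi$, and let $P_S\psi$ and $P_{S'}\psi$ be its averages over the two samples. For $g\in\cG$ and $f=(f_1,\dots,f_T)\in\cF^T$, put
\[
d_g=\|g(x)-y\|,\qquad \ell_f=\ell(f_t(x,y),z),\qquad \ell_{f,g}=\ell(f_t(x,g(x)),z).
\]
The multimodal empirical risk minimization (ERM) algorithm returns a minimizer $\hat g$ of $P_{S'}d_g$ and a minimizer $\hat f$ of $P_S\ell_f$. Its excess risk is
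\[
\cE=P\ell_{\hat f,\hat g}-\min_{f\in\cF^T}P\ell_f .
\]

\begin{definition}[Approximate realizability \cite{lu}]
$\cR(\cG,S')=\min_{g\in\cG}P_{S'}d_g$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $X'=(x'_{ti})_{t,i}$ and $(\hat X_t,\hat Y_t)=(x_{ti},\hat g(x_{ti}))_{i\le n}$. Under Assumption \ref{as}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
\cE\le{}&\frac{\sqrt{2\pi}}{nT}\sum_{t=1}^TG(\cF(\hat X_t,\hat Y_t))
+\frac{\sqrt{2\pi}L}{mT}G(\cG(X'))+L\,\cR(\cG,S')\\
&+(4L+4)\sqrt{\frac{\log(2/\delta)}{2nT}}+4L\sqrt{\frac{\log(2/\delta)}{2mT}}.
\end{align*}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 4]{lu}. That theorem assumes $m\ge n$, in which case our last two terms sum to at most $(8L+4)\sqrt{\log(2/\delta)/(2nT)}$. Its bound is the resulting one with $\log(8/\delta)$ in place of $\log(2/\delta)$ and with the $G(\cG(X'))$ term doubled.
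\end{remark}

\subsection{Replacing One Point at a Time}

The theorem rests on the following lemma, in which $\phi_j(h)$ plays the role of the loss of a hypothesis $h$ on the $j$th point and $u_j(h)$ that of its output.

\begin{lemma}\label{lem}
Let $s_1,\dots,s_N$ be independent. For each $h$ in an index set $\cH$, let $\phi_j(h)\in\R$ and $u_j(h)\in\R^d$ be functions of $s_j$. Suppose that the $u_j$ are uniformly bounded, that the $\phi_j$ take values in a fixed interval of length $b$, and that always
\begin{equation}\label{eq:lip}
\phi_j(h)-\phi_j(h')\le\|u_j(h)-u_j(h')\|\qquad\text{for all }h,h'\in\cH .
\end{equation}
Define
\[
\Delta=\sup_{h\in\cH}\sum_{j=1}^N\big(\E\phi_j(h)-\phi_j(h)\big)-\sqrt{2\pi}\,G\big(\{(u_1(h),\dots,u_N(h)):h\in\cH\}\big).
\]
Then $\E\Delta\le0$, and for every $\delta\in(0,1)$ we have $\Delta\le b\sqrt{2N\log(1/\delta)}$ with probability at least $1-\delta$.
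\end{lemma}

On $S'$ we apply the lemma to the loss $d_g$. On $S$ we apply it to $\ell_{f,\hat g}-\ell_{f^*}-Ld_{\hat g}$, where $f^*$ is the best multimodal predictor. The subtracted terms do not depend on $f$, so they add nothing to the Gaussian average. They make the empirical mean at $\hat f$ non-positive, so no further estimate is needed.

\subsection{Comparison with Earlier Proofs}

The proof in \cite{lu} splits the excess risk into four terms. It uses Hoeffding's inequality twice, and each of two imported theorems twice. The first import is a uniform deviation bound, whose standard proof consists of symmetrization with a ghost sample, McDiarmid's inequality for the deviation and for the Rademacher average, and a comparison with the Gaussian average. The second is Gaussian contraction, which is derived from Slepian's inequality.

The shortest alternative we can assemble from the literature substitutes Maurer's inequality \cite{maurer16} for the comparison and the contraction. Written out in full, it still has three stages: symmetrization, concentration, and a replacement argument.

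Our proof keeps only a replacement argument, of about the same length as Maurer's, and ends with the martingale inequality that underlies McDiarmid's. One line of convexity takes the place of symmetrization, and the complexity of the loss class never appears. The four-term decomposition and its two separate Hoeffding estimates are also gone.

\section{The Heterogeneity Gap}\label{sec:het}

Lu complements the upper bound with a separation, which Lemma \ref{lem} also shortens. Consider one task $\mu$ and a unimodal class $\cH$ of functions $h:\cX\to\R$. Write $r(h)=\E_\mu\ell(h(x),z)$ and $r^*=\min_{f\in\cF}\E_\mu\ell(f(x,y),z)$. Let $\tilde h$ be an ERM over $\cH$ that sees only $n$ pairs $(x_i,z_i)$.

\begin{definition}[Heterogeneity gap \cite{lu}]
With $(X,Y)$ a sample of size $n$ from $\mu$,
\[
H(\mu,\cH)=\Big[\frac{\E G(\cH(X))}n+\min_{h\in\cH}r(h)\Big]-\Big[\frac{\E G(\cF(X,Y))}n+r^*\Big].
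\]
\end{definition}

We use Lu's instance, for which Assumption \ref{as} is not imposed. Let $\cX=\cY=(0,1]$, $\cF=\{(x,y)\mapsto\sin(1/y)\}$ and $\ell(w,z)=|w-z|$. Let $U$ be the set of distributions under which $x$ is uniform on a finite set, $y=\theta x$ for some $\theta\in(0,1]$, and $z=\sin(1/y)$. The following is \cite[Theorem 7]{lu} with explicit constants.

\begin{theorem}\label{thm:het}
For every $\cH$ and $n\ge1$, some $\mu\in U$ satisfies $\E r(\tilde h)-r^*\ge1/3$ and $H(\mu,\cH)\ge1/8$. In contrast, multimodal ERM with $\cG=\{x\mapsto\theta x:\theta\in(0,1]\}$ has $\cE=0$ for all $\mu\in U$ and all $n,m\ge1$.
\end{theorem}

\begin{remark}
The proof in \cite{lu} treats classes of large and small Gaussian average separately. By Lemma \ref{lem}, a lower bound on the risk already forces a large gap, so one no-free-lunch argument (see e.g.\ \cite[Chapter 5]{ssbd}) covers every class. We choose the support so that the real-valued labels are exactly independent.
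\end{remark}

\section{Limitations and Future Directions}\label{sec:lim}

\textbf{Same assumptions}: we keep the Lipschitz and boundedness hypotheses of \cite{lu}. For a bounded class $\cF$, the Lipschitz constant enters only through the inequality $\ell_{\hat f,\hat g}\le\ell_{\hat f}+Ld_{\hat g}$ on the labeled sample. This is the place to try weaker conditions.

\textbf{Same rates}: only the constants improve. Our martingale estimate uses ranges and ignores variances, and we do not know whether the replacement argument can be localized to give fast rates.

\section{Conclusion}

The generalization bound for multimodal ERM follows from two applications of one lemma, whose proof uses convexity, the first absolute moment of a Gaussian, and the Azuma--Hoeffding inequality. The same lemma turns a no-free-lunch bound into a heterogeneity gap, so it underlies both the upper bound and the separation of \cite{lu}.

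\newpage
\appendix

\section{Proof of Lemma \ref{lem}}\label{app:lemma}

We use one standard inequality.

\begin{fact*}[Azuma--Hoeffding, see \cite{mcd}]
Let $D_1,\dots,D_N$ be martingale differences, each confined, given the past, to an interval of length $\rho$. Then $\sum_jD_j\le\rho\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{fact*}

\begin{proof}[Proof of the lemma]
Let $\sigma_1,\dots,\sigma_N$ be standard Gaussian vectors in $\R^d$, independent of each other and of the sample. Let $\E_j$ be conditional expectation given $s_1,\dots,s_j$; it always integrates out all the Gaussians. For $0\le j\le N$ put
\[
W_j=\sup_h\Big[\sqrt{2\pi}\sum_{i\le j}\langle\sigma_i,u_i(h)\rangle+\sum_{i>j}\big(\E\phi_i(h)-\phi_i(h)\big)\Big],
\]
so that $\Delta=W_0-\E_NW_N$. Fix $j\ge1$. The terms with $i\ne j$ are the same in $W_{j-1}$ and $W_j$. Call their sum $a(h)$, and note that it involves neither $s_j$ nor $\sigma_j$. The analogue of the oscillation in Section \ref{sec:example} is
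\[
R_j=\sup_h\big[\tfrac12a(h)+\phi_j(h)\big]+\sup_h\big[\tfrac12a(h)-\phi_j(h)\big].
\]

We first compare $R_j$ with $W_{j-1}$. Splitting $a$ into halves gives
\[
W_{j-1}\le\sup_h\big[\tfrac12a(h)+\E\phi_j(h)\big]+\sup_h\big[\tfrac12a(h)-\phi_j(h)\big].
\]
The first supremum can only grow when the expectation over $s_j$ is moved outside it. Hence
\begin{equation}\label{eq:left}
\E_{j-1}W_{j-1}\le\E_{j-1}R_j .
\end{equation}

Next we compare $R_j$ with $W_j$, viewed as a function of $\sigma_j$. Given $h,h'$, use one of them in $W_j(\sigma_j)$ and the other in $W_j(-\sigma_j)$. The better of the two assignments gives
\[
W_j(\sigma_j)+W_j(-\sigma_j)\ge a(h)+a(h')+\sqrt{2\pi}\,\big|\langle\sigma_j,u_j(h)-u_j(h')\rangle\big| .
\]
Averaging over $\sigma_j$ and using \eqref{eq:gauss} and \eqref{eq:lip}, we get $\E_{\sigma_j}W_j\ge\frac12a(h)+\frac12a(h')+\phi_j(h)-\phi_j(h')$. The supremum of the right side over $h,h'$ is $R_j$. Hence
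\begin{equation}\label{eq:right}
\E_jR_j\le\E_jW_j .
\end{equation}

Telescoping, and then applying \eqref{eq:left} and \eqref{eq:right},
\[
\Delta=\sum_{j=1}^N\Big[(\E_j-\E_{j-1})W_0-\big(\E_jW_j-\E_{j-1}W_{j-1}\big)\Big]
\le\sum_{j=1}^N(\E_j-\E_{j-1})(W_0-R_j).
\]
The summands on the right are martingale differences, so $\E\Delta\le0$. Changing $s_j$ alone moves $W_0$ by at most $b$. It also moves $R_j$ by at most $b$, because $\sup_ha(h)\le R_j\le\sup_ha(h)+b$. By independence, the $j$th summand therefore lies in an interval of length $2b$ once $s_1,\dots,s_{j-1}$ are given. The Azuma--Hoeffding inequality with $\rho=2b$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
We may assume that $\cF$ is uniformly bounded on $\cX\times\cY$. Otherwise the Lipschitz condition makes it unbounded at every point, and its Gaussian averages are infinite.

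Apply Lemma \ref{lem} to the $mT$ points of $S'$, with index $g\in\cG$, loss $d_g\in[0,2]$ and output $g(x)$. Condition \eqref{eq:lip} is the triangle inequality. Since $P_{S'}d_{\hat g}=\cR(\cG,S')$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:g}
Pd_{\hat g}\le\cR(\cG,S')+\frac{\sqrt{2\pi}}{mT}G(\cG(X'))+4\sqrt{\frac{\log(2/\delta)}{2mT}} .
\end{equation}

Now condition on $S'$, which fixes $\hat g$ and leaves the law of $S$ unchanged. Let $f^*$ minimize $P\ell_f$, and for $f\in\cF^T$ set
\[
\phi(f)=\ell_{f,\hat g}-\ell_{f^*}-Ld_{\hat g}\in[-1-2L,\,1].
\]
Then $P\phi(\hat f)=\cE-L\,Pd_{\hat g}$. Assumption \ref{as} and the choice of $\hat f$ give $P_S\phi(\hat f)\le P_S(\ell_{\hat f}-\ell_{f^*})\le0$.

Apply Lemma \ref{lem} to the $nT$ points of $S$, with loss $\phi(f)$, output $f_t(x,\hat g(x))$ and $b=2L+2$. Condition \eqref{eq:lip} holds because $\ell$ is $1$-Lipschitz. The Gaussian average is a sum over tasks, since $f_1,\dots,f_T$ vary independently. Thus, with probability at least $1-\delta/2$,
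\begin{equation}\label{eq:f}
\cE-L\,Pd_{\hat g}\le\frac{\sqrt{2\pi}}{nT}\sum_{t=1}^TG(\cF(\hat X_t,\hat Y_t))+(4L+4)\sqrt{\frac{\log(2/\delta)}{2nT}} .
\end{equation}
Both inequalities hold with probability at least $1-\delta$. Adding $L$ times \eqref{eq:g} to \eqref{eq:f} gives the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:het}}

\begin{proof}
The single member of $\cF$ predicts $z$ exactly, so $r^*=0$ and $G(\cF(X,Y))=0$. One pair $(x,y)$ determines $\theta$, so multimodal ERM has $\cE=0$.

Take distinct odd primes $p_1,\dots,p_{3n}$ with product $Q$. Let $x$ be uniform on the points $p_i/Q$, and let $\theta=Q/(2\pi K)$ with $K$ uniform on $\{Q+1,\dots,2Q\}$. The label of $p_i/Q$ is $\zeta_i=\sin(2\pi K/p_i)$. By the Chinese remainder theorem these labels are independent. Each is symmetric with second moment $1/2$, so for every $w\in\R$,
\[
\E|w-\zeta_i|=\tfrac12\E\big(|w-\zeta_i|+|w+\zeta_i|\big)\ge\E|\zeta_i|\ge\E\zeta_i^2=\tfrac12 .
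\]
A test input differs from all $n$ training inputs with probability at least $2/3$. Conditionally on any such inputs, its label is independent of the prediction of $\tilde h$. Hence $\E r(\tilde h)\ge1/3$ on average over $K$. Fix a value of $K$ for which this holds, and let $\mu\in U$ be the resulting distribution.

If $\cH$ is unbounded on the support of $x$, then $H(\mu,\cH)=\infty$. Otherwise use $\E\Delta\le0$ from Lemma \ref{lem}, with loss $|h(x)-z|$ and output $h(x)$. The expected training loss of $\tilde h$ is at most $\min_hr(h)$, so
\[
\frac13\le\E r(\tilde h)\le\min_{h\in\cH}r(h)+\frac{\sqrt{2\pi}}n\,\E G(\cH(X))\le\sqrt{2\pi}\,H(\mu,\cH).
\]
Since $3\sqrt{2\pi}<8$, we conclude that $H(\mu,\cH)\ge1/8$.
\end{proof}

\end{document}
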